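\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\knl}{\mathfrak{K}}
\newcommand{\Hx}{\mathcal{H}_X}
\newcommand{\Ho}{\mathcal{H}_\Omega}
\newcommand{\prj}{\mathbf{P}_\Omega}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{Sharp Worst-Case Rates under Partial Persistence of Excitation in RKHS Embedded Adaptive Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the worst-case speed of adaptive estimation in a reproducing kernel Hilbert space (RKHS) under the partial persistence of excitation conditions PE.1 and PE.2 of Guo, Paruchuri and Kurdila. Suppose that the kernel basis functions centered along the trajectory form a bounded curve of class $C^\alpha$ in the RKHS. We prove that the excited part of the function error belongs to $L^p$ in time, with $p=2+1/(\alpha+1)$ under PE.1 and, for $\alpha>0$, with $p=2+2/\alpha$ under PE.2. If the trajectory is periodic, this error is $O(t^{-\kappa/p})$, where $\kappa=(2\alpha+2)/(2\alpha+3)$. The main result is that none of these exponents can be improved over the class of $C^\alpha$ kernels. For every nonconstant periodic orbit of a plant with a smooth, compactly supported nonlinearity, we construct kernels that attain them for all constant gains, starting from the zero function estimate. The loss expressed by $\kappa<1$ is caused by delayed bursts of error, which occur without any disturbance. It follows that no finite degree of kernel smoothness makes PE.1 and PE.2 equivalent. On periodic orbits we also obtain sharp worst-case rates, with no excitation hypothesis, for the state error and, when $\alpha>0$, for the uniform error over the orbit.
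\end{abstract}

\section{Introduction}

An online estimator is useful only if its error becomes small in a reasonable time and then remains small. We examine this question for the plant
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+Bf(x(t)),\qquad x(t)\in X=\RR^d .
\end{equation}
The Hurwitz matrix $A$ and the vector $B\neq0$ are known. The scalar function $f$ is an unknown element of a reproducing kernel Hilbert space (RKHS) $\Hx$ with kernel $\knl$. In the RKHS embedding method \cite{bobade,gpk}, the state error $\tilde x$ and the function error $\tilde f$ obey
\begin{equation}\label{eq:err}
\dot{\tilde x}=A\tilde x+B\ip{\tilde f,k(t)},\qquad
\dot{\tilde f}=-\mu\,k(t)B^\top P\tilde x,\qquad k(t):=\knl(\cdot,x(t)),
\end{equation}
where $\mu>0$ and $P$ solves a Lyapunov equation.

Guo, Paruchuri and Kurdila \cite{gpk} introduced two conditions of partial persistence of excitation (PE) for a subset $\Omega\subseteq X$, called PE.1 and PE.2. Under PE.1 they proved that $\prj\tilde f(t)\to0$, where $\prj$ projects onto the closed span of the basis functions centered in $\Omega$. They also proved that PE.1 implies PE.2, and that the converse holds under an equicontinuity hypothesis. The purpose of this paper is to find how far these conclusions can be strengthened.

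\subsection{Historical Perspectives}

For finitely many parameters, excitation of the whole parameter space gives exponential convergence \cite{morgan,anderson77}. The ancestors of PE.1 and PE.2 appear in the work of Morgan and Narendra \cite{morgan}. Rapidly oscillating regressors separate these two conditions, but for bounded, uniformly continuous regressors they are equivalent. Parameter convergence on an excited subspace is discussed by Boyd and Sastry \cite{boyd}. More recently, Cao et al.\ \cite{cao} obtained exponential convergence on such a subspace for a different, finite-dimensional algorithm of least squares type.

Bursts are a familiar consequence of insufficient excitation \cite{anderson85}. They are usually attributed to parameter drift caused by disturbances. The bursts found here occur in the undisturbed linear system \eqref{eq:err}, with periodic coefficients and a nonincreasing Lyapunov function.

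\subsection{Estimation in Infinite Dimensions}

Further work on \eqref{eq:err} has concentrated on approximation. Reference \cite{manifolds} bounds the discretization error on finite time intervals in terms of the fill distance of the kernel centers. Reference \cite{sufficient} gives sufficient conditions for excitation of finite-dimensional spaces, together with ultimate bounds on the error.

The closest convergence result is that of Brivadis, Chaillet and Auriol \cite{brivadis}. For a related observer with Lipschitz regressors, they prove convergence in a weighted norm under a quadratic excitation condition similar to PE.2. They freeze the parameter error on a time window and then apply an interpolation inequality. Lemma~\ref{lem:local} below is a quantitative version of that argument. These results give no decay rate in time for the infinite-dimensional error system, and no lower bound.

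In operator theory, quantified Katznelson--Tzafriri theorems bound $\|M^n(I-M)\|$ in terms of the resolvent of a power-bounded operator $M$ \cite{seifert,ng}. They have been applied to periodic systems in \cite{paunonen}. We need to bound the energy dissipated during the $n$th period instead, and we do so from the singular values of $I-M$ alone.

\subsection{Our Contributions}

Assume that $t\mapsto k(t)\in\Hx$ is of class $C^\alpha$, and put
\[
\kappa=\frac{2\alpha+2}{2\alpha+3}.
\]
We consider the three cases below, in which $\Gamma$ denotes the orbit of a periodic trajectory.

\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{c|l|l|c|c}
Case $i$ & Hypothesis & Error $E_i(t)$ & $p_i$ & $\beta_i=\kappa/p_i$\\ \hline
1 & PE.1, $\alpha\ge0$ & $\|\prj\tilde f(t)\|$ & $2+\dfrac1{\alpha+1}$ & $\dfrac{2(\alpha+1)^2}{(2\alpha+3)^2}$\\
2 & PE.2, $\alpha>0$ & $\|\prj\tilde f(t)\|$ & $2+\dfrac2{\alpha}$ & $\dfrac{\alpha}{2\alpha+3}$\\
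3 & $x$ periodic, $\alpha>0$ & $\max_{\xi\in\Gamma}|\tilde f(t,\xi)|$ & $2+\dfrac3{\alpha}$ & $\dfrac{2\alpha(\alpha+1)}{(2\alpha+3)^2}$
\end{tabular}
\end{center}

Theorem~\ref{th:Lp} states that $E_i\in L^{p_i}(0,\infty)$. Theorem~\ref{th:periodic} states that $E_i(t)=O(t^{-\beta_i})$ and $\|\tilde x(t)\|=O(t^{-\beta_1})$ when the trajectory is periodic. Our main result, Theorem~\ref{th:sharp}, shows that all these exponents are optimal over the class of $C^\alpha$ kernels. This holds on every nonconstant periodic orbit of a plant with $f\in C_c^\infty(X)$, and no tuning of the constant gains helps. For example, under the hypotheses of the convergence theorem in \cite{gpk} with a continuous kernel, the best general conclusions are $L^3$ integrability and, on a periodic orbit, the rate $t^{-2/9}$.

Membership in $L^{p}$ forces the error to be of order at most $t^{-1/p}$ for most times. One might expect this bound to hold for all times when the coefficients are periodic. The construction shows that it does not. Error can remain almost unobserved in many weakly rotating modes, and appear at the excited point much later, when their phases align.

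Section~\ref{sec:review} fixes notation, and Section~\ref{sec:problem} recalls the estimator and the PE conditions. The upper bounds are proved in Section~\ref{sec:rates} and the lower bounds in Section~\ref{sec:sharp}. Section~\ref{sec:equiv} compares the two PE conditions and gives an example.

\section{Review of RKHS and Singular Values}\label{sec:review}

\subsection{Notations}

All spaces are real. A kernel is a symmetric positive semidefinite function on $X\times X$. We write $\knl_\xi=\knl(\cdot,\xi)$, so that $g(\xi)=\ip{g,\knl_\xi}$ for $g\in\Hx$. The operator $\prj$ is the orthogonal projection onto $\Ho=\overline{\operatorname{span}}\{\knl_\xi:\xi\in\Omega\}$. Thus
\begin{equation}\label{eq:point}
|g(z)|\le\|\knl_z\|\,\|\prj g\|\qquad(z\in\Omega),
\end{equation}
with equality when $\Omega=\{z\}$. Subscripts on norms are omitted when the space is clear.

The letter $C$ denotes a positive constant that may change from line to line. It may depend on the plant, trajectory, kernel, gains and excitation constants. It never depends on time, on the initial error, or on the indices $j,m,n$.

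\subsection{Regularity of the Kernel}

A map with values in a Hilbert space is of class $C^0$ if it is bounded and continuous. For $\alpha>0$, let $m=\lceil\alpha\rceil-1$. The map is of class $C^\alpha$ if its derivatives of orders $0,\dots,m$ are bounded and the $m$th derivative is uniformly H\"older continuous with exponent $\alpha-m$. In particular, $\alpha=1$ means bounded and Lipschitz. We call $\knl$ a $C^\alpha$ kernel if $\xi\mapsto\knl_\xi\in\Hx$ is of class $C^\alpha$.

The upper bounds require this regularity only for the curve $k(t)=\knl_{x(t)}$. By Taylor's theorem, on each interval $I$ of length $h$ there is then an $\Hx$-valued polynomial $\pi_I$ of degree at most $\alpha$ with
\begin{equation}\label{eq:taylor}
\sup_{t\in I}\|k(t)-\pi_I(t)\|\le Ch^\alpha .
\end{equation}

\subsection{Singular Values}

The $j$th singular value $s_j(R)$ of a compact operator $R$ is the least norm of a restriction of $R$ to a closed subspace of codimension less than $j$. We use the standard facts
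\[
s_{j+m-1}(R_1R_2)\le s_j(R_1)s_m(R_2),\qquad
s_{j+m-1}(R_1+R_2)\le s_j(R_1)+s_m(R_2),
\]
and the identity $\|R\|_{HS}^2=\sum_j s_j(R)^2$ for the Hilbert--Schmidt norm.

\section{Problem Statement}\label{sec:problem}

\subsection{RKHS Embedding Method}

The \emph{gains} are a number $\mu>0$ and a symmetric positive definite matrix $Q$. Let $P$ solve $A^\top P+PA=-Q$. The estimator is
\[
\dot{\hat x}=A\hat x+B\hat f(t,x(t)),\qquad
\dot{\hat f}=\mu\,k(t)B^\top P(x-\hat x),
\]
and the errors $\tilde x=x-\hat x$ and $\tilde f=f-\hat f$ satisfy \eqref{eq:err}. Write $w=(\tilde x,\tilde f)$, and give $Z=\RR^d\times\Hx$ the Hilbert norm
\[
\|(\xi,g)\|_Z^2=\mu\,\xi^\top P\xi+\|g\|^2 .
\]
Differentiation along \eqref{eq:err} gives the energy identity
\begin{equation}\label{eq:energy}
\frac{d}{dt}\|w\|_Z^2=-\mu\,\tilde x^\top Q\tilde x .
\end{equation}
If $x$ has period $T$, the map $M:w(0)\mapsto w(T)$ is therefore a contraction of $Z$, and $w(nT)=M^nw(0)$.

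\subsection{Partial PE Conditions}

The following definitions are those of \cite{gpk}.

\begin{definition}[PE.1]
The set $\Omega$ satisfies PE.1 if there are $\gamma_1,\delta,\Delta>0$ and $T_0\ge0$ such that
\[
\max_{s\in[t,t+\Delta]}\Big|\int_s^{s+\delta}g(x(\tau))\,d\tau\Big|\ge\gamma_1\|\prj g\|
\qquad(t\ge T_0,\ g\in\Hx).
\]
\end{definition}

\begin{definition}[PE.2]
The set $\Omega$ satisfies PE.2 if there are $\gamma_2,\Delta>0$ and $T_0\ge0$ such that
\[
\int_t^{t+\Delta}g(x(\tau))^2\,d\tau\ge\gamma_2\|\prj g\|^2
\qquad(t\ge T_0,\ g\in\Hx).
\]
\end{definition}

\begin{remark}
Because every $g\in\Hx$ is tested, these conditions restrict the kernel. Suppose that functions in $\Hx$ approximate every continuous function uniformly on compact sets, as they do for Gaussian and Mat\'ern kernels. Suppose also that the trajectory spends zero time at a point $z$. Approximating a narrow peak at $z$ makes both integrals arbitrarily small while $g(z)$ stays near $1$. By \eqref{eq:point}, neither condition holds for a set containing $z$. This is the reason for including Case~3, which applies to such kernels.
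\end{remark}

\section{Rates of Convergence of RKHS Embedding Method}\label{sec:rates}

We first compare the function error with the state error over one time window.

\begin{lemma}\label{lem:local}
Let $k\in C^\alpha$ with $\alpha\ge0$, let $L>0$, and let $\|w(0)\|_Z\le1$. For $t\ge0$ put $I=[t,t+L]$, $g=\tilde f(t)$ and $\eta=\eta(t)=\|\tilde x\|_{L^2(I)}$. Then $g\circ x$ has a primitive $y$ on $I$ such that
\begin{gather}
\|y\|_{L^2(I)}+\sup_I\|\tilde x-By\|+\sup_I\|\tilde f-g\|\le C\eta,\label{eq:frozen}\\
\sup_I|y|\le C\eta^{2/p_1}.\label{eq:int1}
\end{gather}
If $\alpha>0$, then also
\begin{equation}\label{eq:int23}
\|g\circ x\|_{L^2(I)}\le C\eta^{2/p_2},\qquad \sup_I|g\circ x|\le C\eta^{2/p_3}.
\end{equation}
The constants may depend on $L$.
\end{lemma}

\begin{proof}
By \eqref{eq:energy}, $\|g\|\le1$ and $\eta\le C$. The second equation in \eqref{eq:err} gives $\sup_I\|\tilde f-g\|\le C\eta$. Define
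\[
y(s)=\frac{B^\top\tilde x(t)}{\|B\|^2}+\int_t^s g(x(\tau))\,d\tau .
\]
Integration of the first equation in \eqref{eq:err} gives $\tilde x(s)=By(s)+\xi_0+R(s)$, where $\xi_0$ is a constant vector orthogonal to $B$ and $\sup_I\|R\|\le C\eta$. Take $L^2$ norms of the components parallel and orthogonal to $B$. We obtain $\|y\|_{L^2(I)}+\|\xi_0\|\le C\eta$, which proves \eqref{eq:frozen}. We may now assume $\eta>0$.

Divide $I$ into intervals $J$ of equal length $h$. By \eqref{eq:taylor}, on each $J$ there is a polynomial $\pi$ of degree at most $\alpha+1$ with $|y-\pi|+h|y'-\pi'|\le Ch^{\alpha+1}$. Equivalence of norms on polynomials of bounded degree gives, after scaling,
\[
\sup_J|\pi|+h\sup_J|\pi'|\le Ch^{-1/2}\|\pi\|_{L^2(J)}.
\]
Hence $\sup_J|y|+h\sup_J|y'|\le C(h^{-1/2}\|y\|_{L^2(J)}+h^{\alpha+1})$. Taking the maximum over $J$, or squaring and summing over $J$, yields
\[
\sup_I|y|+h\sup_I|y'|\le C(h^{-1/2}\eta+h^{\alpha+1}),\qquad
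\|y'\|_{L^2(I)}\le C(h^{-1}\eta+h^\alpha).
\]
Choose $h$ comparable to $\eta^{2/(2\alpha+3)}$ in the first inequality and to $\eta^{1/(\alpha+1)}$ in the second. Both choices are possible because $\eta\le C$. They give \eqref{eq:int1} and \eqref{eq:int23}.
\end{proof}

\begin{theorem}\label{th:Lp}
Suppose that $k\in C^\alpha$ and that the hypothesis of Case $i$ holds. Then $E_i(t)\to0$ and
\[
\int_0^\infty E_i(t)^{p_i}\,dt\le C\|w(0)\|_Z^{p_i}.
\]
\end{theorem}

\begin{proof}
By linearity, assume $\|w(0)\|_Z\le1$. Apply Lemma~\ref{lem:local} with $L=\Delta+\delta$ in Case~1, $L=\Delta$ in Case~2, and $L=T$ in Case~3, where we put $T_0=0$. The integral in PE.1 equals $y(s+\delta)-y(s)$. Thus \eqref{eq:int1} and \eqref{eq:int23} give
\begin{equation}\label{eq:local}
E_i(t)^{p_i}\le C\eta(t)^2\qquad(t\ge T_0).
\end{equation}
By \eqref{eq:energy}, $\eta(t)\to0$ and $\int_0^\infty\eta(t)^2dt\le L\int_0^\infty\|\tilde x\|^2dt\le C$. On $[0,T_0]$ we have $E_i\le C$.
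\end{proof}

In particular, PE.2 gives convergence whenever $k$ is bounded and H\"older continuous, without the equicontinuity hypothesis of \cite[Theorem~5]{gpk}.

\subsection{Periodic Trajectories}

Integrability does not bound the error at a given time. For that purpose we use the following estimate for contractions.

\begin{lemma}\label{lem:contraction}
Let $M$ be a contraction on a Hilbert space $Z$, and let $D:Z\to Y$ be an operator into a Hilbert space with $D^*D=I-M^*M$. Suppose that $s_j(I-M)\le Kj^{-r}$ for all $j\ge1$, where $r>0$. Then
\[
\|DM^n\|^2\le C_{K,r}\,n^{-r/(r+1)}\qquad(n\ge1).
\]
\end{lemma}

\begin{proof}
Fix a unit vector $\phi\in Y$, and define $O:Z\to\RR^{n+1}$ by $(Ow)_m=\ip{DM^mw,\phi}$ for $0\le m\le n$. The identities $\|DM^mw\|^2=\|M^mw\|^2-\|M^{m+1}w\|^2$ telescope, so $\|O\|\le1$. Since $M^*$ is a contraction,
\begin{equation}\label{eq:HS}
(n+1)\|M^{*n}D^*\phi\|^2\le\sum_{m=0}^n\|M^{*m}D^*\phi\|^2=\|O\|_{HS}^2 .
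\end{equation}

For $j\ge1$, divide $\{0,\dots,n\}$ into at most $j$ blocks of consecutive integers, each with at most $n/j+1$ elements. There is a subspace of codimension at most $2j-1$ on which $Ow$ vanishes at the first index of every block and $\|(I-M)w\|\le Kj^{-r}\|w\|$. The successive differences of $Ow$ are coordinates of $O(M-I)w$. Summing these differences within each block and using the Cauchy--Schwarz inequality, we find on that subspace
\[
\|Ow\|\le\frac nj\,\|O(M-I)w\|\le Kn\,j^{-r-1}\|w\| .
\]
Thus $s_{2j}(O)\le Knj^{-r-1}$, and
\[
\|O\|_{HS}^2\le1+2\sum_{j\ge1}\min\{1,K^2n^2j^{-2r-2}\}\le C_{K,r}\,n^{1/(r+1)}.
\]
Insert this in \eqref{eq:HS} and take the supremum over $\phi$.
\end{proof}

\begin{lemma}\label{lem:singular}
If $x$ is periodic and $k\in C^\alpha$ with $\alpha\ge0$, the period map of \eqref{eq:err} satisfies $s_j(I-M)\le Cj^{-2\alpha-2}$.
\end{lemma}

The proof is given in the Appendix.

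\begin{theorem}\label{th:periodic}
Suppose that $x$ is periodic and $k\in C^\alpha$ with $\alpha\ge0$. Then
\[
\|\tilde x(t)\|\le C(1+t)^{-\beta_1}\|w(0)\|_Z .
\]
If the hypothesis of Case $i$ holds, then also
\[
E_i(t)\le C(1+t)^{-\beta_i}\|w(0)\|_Z .
\]
\end{theorem}

\begin{proof}
Assume $\|w(0)\|_Z\le1$. Let $D:Z\to L^2(0,T;\RR^d)$ send an initial error to the resulting function $\sqrt\mu\,Q^{1/2}\tilde x$. By \eqref{eq:energy}, $D^*D=I-M^*M$. By periodicity, $\|DM^nw(0)\|^2$ is the energy dissipated on $[nT,(n+1)T]$. A window of fixed length $L$ meets a bounded number of these intervals. Lemmas~\ref{lem:contraction} and~\ref{lem:singular}, with $r=2\alpha+2$, therefore give
\begin{equation}\label{eq:eta}
\eta(t)^2\le C(1+t)^{-\kappa}.
\end{equation}
The bound on $E_i$ follows from \eqref{eq:local}. The bound on $\tilde x$ follows from \eqref{eq:frozen} and \eqref{eq:int1}, which give $\|\tilde x(t)\|\le C\eta(t)^{2/p_1}$.
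\end{proof}

\section{Sharpness of the Rates}\label{sec:sharp}

We now show that the preceding exponents are exact. The compact support assumed below is harmless, since a smooth $f$ can be cut off away from the orbit without changing the trajectory.

\begin{theorem}\label{th:sharp}
Let $f\in C_c^\infty(X)$, and let $x$ be a nonconstant periodic solution of \eqref{eq:plant} with orbit $\Gamma$. Fix $i\in\{1,2,3\}$ and $\alpha>0$, where $\alpha=0$ is also allowed if $i=1$. Let $\rho$ be a positive nonincreasing function with $\rho(t)\to0$ as $t\to\infty$. There are a $C^\alpha$ kernel with $f\in\Hx$ and a point $z\in\Gamma$ with the following properties.
\begin{enumerate}
\item[(a)] The set $\Omega=\{z\}$ satisfies PE.1 if $i=1$, and PE.2 if $i=2$.
\item[(b)] For every choice of gains, the estimator with $\hat x(0)=x(0)$ and $\hat f(0)=0$ satisfies
\[
\limsup_{t\to\infty}\frac{|\tilde f(t,z)|}{\rho(t)\,t^{-\beta_i}}=\infty,
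\qquad
\int_0^\infty|\tilde f(t,z)|^q\,dt=\infty\quad(0<q<p_i).
\]
\item[(c)] If $i=1$, the same solutions satisfy $\limsup_{t\to\infty}t^{\beta_1}\|\tilde x(t)\|/\rho(t)=\infty$.
\end{enumerate}
\end{theorem}

By \eqref{eq:point}, part (b) also holds with $E_i(t)$ in place of $|\tilde f(t,z)|$.

The idea is as follows. Two overlapping bumps in the regressor, of width $h$ and height $h^\alpha$, rotate a pair of error coordinates by about $h^{2\alpha+2}$ per period. This is the area effect familiar from averaging with oscillatory inputs \cite{kurzweil}. The same bumps dissipate only about $h^{2\alpha+3}$ of the energy per period. The orbit has room for about $1/h$ such pairs, and we give them equally spaced rotation rates. Their sum stays small for a time of order $h^{-2\alpha-3}$ and then rises for a time of order $h^{-2\alpha-2}$. The value at $z$ is made to read this sum, and the arrangement is repeated at infinitely many scales.

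\subsection{Construction of the Kernel}

Write $p=p_i$, and let $T$ be the least period of $x$. Since $A$ is Hurwitz, $f\circ x$ is not identically zero. Choose $\delta\in(0,1)$ and an interval $[t_*,t_*+2\delta]\subset(0,T)$ on which $f\circ x$ has no zero. Put
\[
J_*=(t_*+\delta,t_*+2\delta),\qquad b=\delta/4,\qquad\sigma_j=2^{-j}.
\]
Inside $(t_*,t_*+\delta)$ choose pairwise disjoint open intervals $J_0$ and $I_j,J_j$ $(j\ge1)$ with $|J_0|=b$ and $|I_j|=|J_j|=b\sigma_j$. Let $t_0$ be the center of $J_0$, and set $z=x(t_0)$.

Fix an odd function $\zeta\in C_c^\infty(-\frac12,\frac12)$ with $\zeta'(0)=1$. Put $\bar\zeta=\zeta'/\|\zeta'\|_{L^2}^2$, so that $\int\zeta'\bar\zeta=1$. For an interval $I$ with center $t_I$ and length $h\le1$, define
\[
\zeta_I(t)=h^{\alpha+1}\zeta\big((t-t_I)/h\big),\qquad
\bar\zeta_I(t)=h^{\alpha+1}\bar\zeta\big((t-t_I)/h\big).
\]
Consider a sum of the derivatives $\zeta_I'$ or $\bar\zeta_I'$ over disjoint intervals of the same length $h$, with vector coefficients of norm at most one. Its $m$th derivative is $O(h^{\alpha-m})$ for $0\le m\le\lceil\alpha\rceil$. Its $C^\alpha$ norm is therefore bounded independently of $h$ and of the number of intervals.

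\emph{One scale.} For $j\ge1$, let $N=N_j$ be a large integer, to be chosen below. Omitting the index $j$, set
\begin{equation}\label{eq:par}
h=\frac{b\sigma}{N},\quad
\omega=\sigma^2h^{2\alpha+2},\quad
\tau=\frac{\sigma^8N}{\omega},\quad
\epsilon=\sigma^8\omega,\quad
a=\epsilon^{1/(2\alpha+3)},\quad
c=\sigma^2\epsilon^{1/p}.
\end{equation}
Here $\omega$ will be the largest rotation rate, $\tau$ the delay, and $c$ the weight of this scale at $z$. We shall have $a\le b\sigma$. Let $H_j$ be a Euclidean space with orthonormal basis $e_1,\bar e_1,\dots,e_N,\bar e_N$, and put $u_j=N^{-1/2}\sum_{m=1}^Ne_m$. Divide $I_j$ into $N$ intervals $I_{j,m}$ of length $h$, and define
\begin{equation}\label{eq:Psi}
\Psi_j=\sigma\sum_{m=1}^N\sqrt{\frac mN}\,\big(\zeta_{I_{j,m}}e_m+\bar\zeta_{I_{j,m}}\bar e_m\big)+(\vartheta_j+\theta_j)\,u_j ,
\end{equation}
where the scalar functions $\vartheta_j$ and $\theta_j$ are as follows.

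The function $\vartheta_j$ determines the value at $z$. It equals $ca^{-\alpha}\zeta_I$, where $I\subset J_0$ has center $t_0$ and length $a$. Thus $\vartheta_j'(t_0)=c$. Since $1/p\ge\alpha/(2\alpha+3)$, we have $ca^{-\alpha}\le\sigma^2$.

The function $\theta_j$ provides the excitation. If $i=1$ or $i=3$, it equals $\sigma\zeta_I$ for one interval $I\subset J_j$ of length $a$. If $i=2$, put $a'=\epsilon^{1/(2\alpha+2)}\le a$, and let $\theta_j=\sigma\sum_I\zeta_I$, summed over $\lfloor b\sigma/a'\rfloor$ disjoint intervals $I\subset J_j$ of length $a'$.

Scaling gives
\begin{gather}
\|\vartheta_j\|_{L^2}^2+\|\theta_j\|_{L^2}^2\le C\epsilon_j,\qquad
\|\Psi_j'\|_{C^\alpha}\le C\sigma_j,\label{eq:sizes}\\
c_j\le C\sigma_j\sup|\theta_j|\quad(i=1),\qquad
c_j\le C\sigma_j^{1/2}\|\theta_j'\|_{L^2}\quad(i=2).\label{eq:excite}
\end{gather}
For \eqref{eq:excite}, note that $\sup|\theta_j|$ is a constant times $\sigma_j\epsilon_j^{1/p_1}$ when $i=1$, and that $\|\theta_j'\|_{L^2}$ is comparable to $\sigma_j^{3/2}\epsilon_j^{1/p_2}$ when $i=2$. These constants do not depend on the integers $N_j$.

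\emph{Choice of the scales.} Put $c_0=1$ and
\[
\Lambda_j=1+\sum_{1\le l<j}\frac{\|\theta_l''\|_{L^2}+\|\theta_l'\|_{L^2}}{\|\theta_l'\|_{L^2}^2}.
\]
This number depends only on the earlier scales. For fixed $j$, as $N_j\to\infty$, we have $\omega_j\to0$, while $\tau_j$ and $c_j$ are fixed multiples of $\omega_j^{-1/\kappa}$ and $\omega_j^{1/p}$, respectively. Since $p>2$ and $\rho\to0$, we can choose the $N_j$ successively so large that
\begin{gather}
\sigma_j^8N_j\ge1,\qquad a_j\le b\sigma_j,\qquad c_j\le\sigma_j^2c_{j-1},\label{eq:choice1}\\
j\Lambda_j\tau_j^{-\kappa/2}\le\sigma_jc_j,\label{eq:choice2}\\
j\rho(\tau_j/j)\,\tau_j^{-\kappa/p}\le\sigma_jc_j,\qquad
j\omega_j\le(\sigma_jc_j)^{p-1/j}.\label{eq:choice3}
\end{gather}
None of these choices involves the gains.

\emph{The rotation.} Let $H=\RR e_0\oplus\bigoplus_{j\ge1}H_j$, where $e_0$ is a further unit vector. Let $\Psi=\sum_j\Psi_j$, extended with period $T$. By \eqref{eq:sizes}, $\Psi'\in C^\alpha$. Define an operator on $H$ by
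\[
Sg=\int_0^T\Psi'(t)\ip{\Psi(t),g}\,dt .
\]
The interval $J_j$, $j\ge1$, contributes nothing, because $\int\theta_j'\theta_j=0$. The interval $J_0$ contributes nothing, because every product $\vartheta_l'\vartheta_j$ is odd about $t_0$. The intervals $I_{j,m}$ give, on $H_j$,
\[
Se_m=-\frac{m\omega_j}{N_j}\,\bar e_m,\qquad S\bar e_m=\frac{m\omega_j}{N_j}\,e_m .
\]
Hence $S$ is skew-adjoint, leaves $H_j$ invariant, and has norm $\omega_j$ there. Moreover,
\begin{equation}\label{eq:dirichlet}
\ip{\exp(sS)u_j,u_j}=\frac1{N_j}\sum_{m=1}^{N_j}\cos\frac{s\,m\,\omega_j}{N_j}.
\end{equation}
For $0<s\le2\tau_j$ we have $s\omega_j/N_j\le\pi$, and summation of a geometric series gives
\begin{equation}\label{eq:dephase}
|\ip{\exp(sS)u_j,u_j}|\le\min\Big\{1,\frac{\pi}{s\omega_j}\Big\}.
\end{equation}

\emph{The kernel.} Put $v=\sum_{j\ge1}\sigma_j\exp(\tau_jS)u_j$, so that $\|v\|\le1$. The map $x$ embeds $\RR/T\mathbb Z$ smoothly in $X$. On a tubular neighborhood of $\Gamma$ there is thus a smooth map $\mathsf t$ into $\RR/T\mathbb Z$ with $\mathsf t(x(t))=t$. Let $\Phi_1$ be $\Psi'\circ\mathsf t$ multiplied by a smooth cutoff that equals $1$ on $\Gamma$ and has compact support in this neighborhood. Define
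\[
\Phi(\xi)=\big(f(\xi)-\ip{v,\Phi_1(\xi)}\big)e_0+\Phi_1(\xi),\qquad
\knl(\xi,\xi')=\ip{\Phi(\xi),\Phi(\xi')}.
\]
Then $\Phi\in C^\alpha(X;H)$, and
\begin{equation}\label{eq:k}
\Phi(x(t))=\varphi(t)e_0+\Psi'(t),\qquad\varphi=f\circ x-\ip{v,\Psi'}.
\end{equation}
The function $\varphi$ is bounded, and it equals $f\circ x$ on $J_*$.

The map $g\mapsto\ip{g,\Phi(\cdot)}$ is injective. Indeed, the values along the trajectory for $t\in J_*$ determine the coefficient of $e_0$. The values for $t\in I_{j,m}$ then determine the coefficients of $e_m$ and $\bar e_m$, since $\zeta'$ and $\bar\zeta'$ are linearly independent. This map therefore identifies $H$ isometrically with $\Hx$, and $\knl_\xi=\Phi(\xi)$. In particular, $\knl$ is a $C^\alpha$ kernel and
\[
f=e_0+v\in\Hx,\qquad\|f\|\le2 .
\]

For $g\in\Hx$, write $g_0=\ip{g,e_0}$ and $g_j=\ip{g,u_j}$. By construction,
\begin{equation}\label{eq:read}
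g\circ x=g_0\varphi\ \text{ on }J_*,\qquad
g\circ x=g_0\varphi+g_j\theta_j'\ \text{ on }J_j\ (j\ge1),\qquad
g(z)=g_0\varphi(t_0)+\sum_{j\ge1}c_jg_j .
\end{equation}
In particular, $\knl_z\ne0$. Finally, fix $\chi\in C_c^\infty(J_*)$ with $\int\chi\varphi=1$.

\subsection{Verification of the PE Conditions}

\begin{proof}[Proof of Theorem~\ref{th:sharp}(a)]
Let $i=1$, and put $G=\max_s|\int_s^{s+\delta}g\circ x|$. The choice $s=t_*+\delta$ gives $|g_0|\le CG$. If $s\in J_j$ with $j\ge1$, then $s+\delta\in J_*$, and \eqref{eq:k} gives
\[
\int_s^{s+\delta}g\circ x=g_0\int_s^{s+\delta}\varphi-g_j\theta_j(s).
\]
Thus $|g_j|\sup|\theta_j|\le CG$, and $c_j|g_j|\le C\sigma_jG$ by \eqref{eq:excite}. Summation in \eqref{eq:read} gives $|g(z)|\le CG$. The maximum defining $G$ is attained in every closed interval of length $T$. By the case of equality in \eqref{eq:point}, PE.1 holds with $\Delta=T$.

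Let $i=2$, and put $G=\|g\circ x\|_{L^2(0,T)}$. Restriction to $J_*$ gives $|g_0|\le CG$. Restriction to $J_j$ then gives $|g_j|\,\|\theta_j'\|_{L^2}\le CG$. By \eqref{eq:excite}, $c_j|g_j|\le C\sigma_j^{1/2}G$. Again $|g(z)|\le CG$, which is PE.2 with $\Delta=T$.
\end{proof}

\subsection{Motion of the Error over Many Periods}

Fix any gains, and put $\lambda=\mu B^\top PB>0$. We identify $g\in\Hx$ with $(0,g)\in Z$. The next lemma compares the error system with the rotation throughout the delay.

\begin{lemma}\label{lem:transport}
For every $j\ge1$ and every integer $n$ with $0\le\lambda n\le2\tau_j$,
\[
\|M^{*n}u_j-\exp(\lambda nS)u_j\|_Z\le C\sigma_j^2 .
\]
\end{lemma}

\begin{proof}
\emph{One period.} For $g\in H_j$, define on $[0,T]$
\[
\psi=\ip{\Psi,g},\qquad
y=\psi-\chi\int_0^T\varphi\psi,\qquad
F(t)=g-\lambda\int_0^tk(s)y(s)\,ds .
\]
We have $y(0)=y(T)=0$, $\int_0^T\varphi y=0$ and $\chi\Psi'=0$. Thus the pair $(By,F)$ starts at $(0,g)$ and ends at $(0,g-\lambda Sg)$. It satisfies the second equation in \eqref{eq:err} exactly. Since $\ip{g,k}=\psi'$, its residual in the first equation is
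\[
R=By'-ABy-B\ip{F,k}=-B\chi'\int_0^T\varphi\psi-ABy-B\ip{F-g,k}.
\]
Each term has $L^2$ norm at most $C\|\psi\|_{L^2}$.

Let $W$ be the difference between any solution of \eqref{eq:err} and $(By,F)$, and let $\xi$ be its first component. As in \eqref{eq:energy},
\[
\frac d{dt}\|W\|_Z^2=-\mu\,\xi^\top Q\xi-2\mu\,\xi^\top PR\le C\|R\|^2 .
\]
Consequently, for all $w\in Z$ and $g\in H_j$,
\begin{equation}\label{eq:step}
\|Mw-(g-\lambda Sg)\|_Z^2\le\|w-g\|_Z^2+C\|\ip{\Psi,g}\|_{L^2}^2 .
\end{equation}

\emph{Many periods.} We omit the index $j$ from the parameters \eqref{eq:par}. For $0\le m\le n$ put
\[
g^{(m)}=\exp(\lambda(n-m)S)u_j,\qquad
d_m=\|M^mg^{(0)}-g^{(m)}\|_Z,\qquad
\eta_m=\|\ip{\Psi,g^{(m)}}\|_{L^2}.
\]
On $H_j$ we have $\|\exp(-\lambda S)-I+\lambda S\|\le\lambda^2\omega^2/2$. Hence \eqref{eq:step} gives
\[
d_{m+1}\le(d_m^2+C\eta_m^2)^{1/2}+\lambda^2\omega^2/2 .
\]
Since $d_0=0$, induction and the triangle inequality in $\RR^2$ yield
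\begin{equation}\label{eq:dn}
d_n\le C\Big(\sum_{m<n}\eta_m^2\Big)^{1/2}+n\lambda^2\omega^2/2 .
\end{equation}

The intervals $I_{j,m}$ are disjoint, and each $g^{(m)}$ is a unit vector. By \eqref{eq:Psi} and \eqref{eq:sizes},
\[
\eta_m^2\le C\omega h+C\epsilon\,\ip{g^{(m)},u_j}^2 .
\]
By \eqref{eq:dephase},
\[
\sum_{m<n}\ip{g^{(m)},u_j}^2\le\int_0^\infty\min\Big\{1,\frac{\pi}{\lambda\omega s}\Big\}^2ds=\frac{2\pi}{\lambda\omega}.
\]
Now $\tau\omega h=b\sigma^9$ and $\epsilon/\omega=\sigma^8$, so $\sum_{m<n}\eta_m^2\le C\sigma^8$. Also $n\omega^2\le C\tau\omega h$, because $\omega\le h$. Thus \eqref{eq:dn} gives $d_n\le C\sigma^4$.

Finally, $g^{(n)}=u_j$ and $M$ is a contraction, so
\[
\|M^{*n}u_j-g^{(0)}\|_Z^2\le2-2\ip{u_j,M^ng^{(0)}}_Z\le2d_n\le C\sigma^4 .\qedhere
\]
\end{proof}

\subsection{The Bursts}

\begin{proof}[Proof of Theorem~\ref{th:sharp}(b) and (c)]
The initial error is $(0,f)$. Consider the integers $n$ with
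\begin{equation}\label{eq:times}
\tau_j\le\lambda n\le\tau_j+1/\omega_j ,
\end{equation}
and let $\mathcal T_j$ be the union of the corresponding periods $[nT,(n+1)T]$. Since $\omega_j\to0$, for large $j$ we have
\begin{equation}\label{eq:Tj}
|\mathcal T_j|\ge\frac{T}{2\lambda\omega_j},\qquad\min\mathcal T_j\ge\frac{T\tau_j}{\lambda}.
\end{equation}
Fix such an $n$, and put $g=\tilde f(nT)$. We estimate the terms of $g(z)$ in \eqref{eq:read}.

\emph{Scale $j$.} By \eqref{eq:choice1}, $1/\omega_j\le\tau_j$, so Lemma~\ref{lem:transport} applies. The component of $f$ in $H_j$ is $\sigma_j\exp(\tau_jS)u_j$. Using \eqref{eq:dirichlet} and \eqref{eq:times}, we obtain
\[
g_j=\ip{f,M^{*n}u_j}_Z
\ge\sigma_j\ip{\exp((\tau_j-\lambda n)S)u_j,u_j}-C\sigma_j^2
\ge\sigma_j\cos1-C\sigma_j^2 .
\]

\emph{Later scales.} Since $\|g\|\le2$, \eqref{eq:choice1} gives $\sum_{l>j}c_l|g_l|\le C\sigma_j^2c_j$.

\emph{Earlier scales.} By \eqref{eq:frozen}, \eqref{eq:eta} and periodicity, $g\circ x$ has a primitive $y$ on $[0,T]$ with $\|y\|_{L^2}\le C\tau_j^{-\kappa/2}$. Multiply the first two identities in \eqref{eq:read} by $\chi$ and $\theta_l'$, respectively, and integrate by parts. This gives
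\[
g_0=-\int\chi'y,\qquad
g_l\|\theta_l'\|_{L^2}^2=-\int\theta_l''y-g_0\int\theta_l'\varphi .
\]
Therefore, by \eqref{eq:choice2},
\[
|g_0\varphi(t_0)|+\sum_{1\le l<j}c_l|g_l|\le C\Lambda_j\tau_j^{-\kappa/2}\le C\sigma_jc_j/j .
\]

\emph{Variation within the period.} For $t\in[nT,(n+1)T]$, \eqref{eq:frozen} and \eqref{eq:eta} also give $\|\tilde f(t)-g\|\le C\tau_j^{-\kappa/2}\le C\sigma_jc_j/j$.

Since $\cos1>1/2$, these four estimates show that for all large $j$,
\begin{equation}\label{eq:burst}
\tilde f(t,z)\ge\sigma_jc_j\,(\cos1-C\sigma_j-C/j)\ge\tfrac12\sigma_jc_j\qquad(t\in\mathcal T_j).
\end{equation}

For large $j$ and $t\ge\min\mathcal T_j$, \eqref{eq:Tj} and \eqref{eq:choice3} give
\begin{equation}\label{eq:compare}
\rho(t)\,t^{-\beta_i}\le C\rho(\tau_j/j)\,\tau_j^{-\kappa/p}\le C\sigma_jc_j/j .
\end{equation}
Together with \eqref{eq:burst}, this proves the first assertion of (b). If $0<q<p$, then $q\le p-1/j$ for large $j$. Since $\sigma_jc_j\le1$, \eqref{eq:Tj} and \eqref{eq:choice3} give
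\[
\int_{\mathcal T_j}|\tilde f(t,z)|^q\,dt\ge\frac{(\sigma_jc_j)^{p-1/j}}{C\omega_j}\ge\frac jC .
\]
This proves the second assertion.

For (c), take $t\in\mathcal T_j$ and apply Lemma~\ref{lem:local} on $I=[t,t+T+\delta]$. By \eqref{eq:burst}, PE.1, \eqref{eq:frozen} and \eqref{eq:eta},
\[
\tfrac12\sigma_jc_j\le C\sup_I|y|\le C\sup_I\|\tilde x\|+C\tau_j^{-\kappa/2}.
\]
The last term is at most $C\sigma_jc_j/j$. Thus $\sup_I\|\tilde x\|\ge\sigma_jc_j/C$ for large $j$, and \eqref{eq:compare} completes the proof.
\end{proof}

\begin{remark}
By Theorem~\ref{th:Lp} and Chebyshev's inequality, the set of $s\in[t,2t]$ with $E_i(s)>t^{-1/p_i}$ has measure $o(t)$. If $\rho$ decays logarithmically, the bursts \eqref{eq:burst} exceed this usual level by a power of $t$. The smaller exponent $\beta_i=\kappa/p_i$ is thus determined by a vanishing fraction of the time axis.
\end{remark}

\section{Non-Equivalence of Partial PE Conditions}\label{sec:equiv}

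For a fully excited finite-dimensional space, uniform continuity of a bounded regressor makes the two PE conditions equivalent. For partial excitation in an RKHS, no finite number of derivatives is enough.

\begin{corollary}
Let $x$ be a nonconstant periodic solution of \eqref{eq:plant} with $f\in C_c^\infty(X)$. For every finite $\alpha>0$ there are a $C^\alpha$ kernel with $f\in\Hx$ and a point $z\in\Gamma$ such that $\{z\}$ satisfies PE.2 but does not satisfy PE.1 for any choice of constants.
\end{corollary}

\begin{proof}
Take the kernel of Theorem~\ref{th:sharp} with $i=2$. If PE.1 held, Theorem~\ref{th:Lp} would give $\tilde f(\cdot,z)\in L^{p_1}(0,\infty)$. This contradicts Theorem~\ref{th:sharp}(b), since $p_1<p_2$.
\end{proof}

Thus the equicontinuity hypothesis of \cite[Theorem~5]{gpk} cannot be dropped. That hypothesis concerns the functions $g\circ x$ with $\|\prj g\|=1$. It also cannot be replaced by equicontinuity of the functions $g\circ x$ with $\|g\|\le1$, which holds in these examples.

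\subsection{An Example}

Consider the oscillator
\[
\dot x_1=x_2,\qquad\dot x_2=-x_1-x_2+f(x),
\]
where $f(x)=x_2(2-\|x\|^2)$ for $\|x\|\le2$ and $f$ is smoothly cut off outside this disc. It has the limit cycle $x(t)=(\sin t,\cos t)$. Take $\alpha=1$. Over kernels with $f\in\Hx$ for which $\xi\mapsto\knl_\xi$ is bounded and Lipschitz, the exact worst-case guarantees on this cycle are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
Quantity & Integrability & Bound at every time\\ \hline
$\|\prj\tilde f(t)\|$ under PE.1 & $L^{5/2}$ & $t^{-8/25}$\\
$\|\prj\tilde f(t)\|$ under PE.2 & $L^{4}$ & $t^{-1/5}$\\
$\max_\Gamma|\tilde f(t,\cdot)|$, no PE assumed & $L^{5}$ & $t^{-4/25}$
\end{tabular}
\end{center}

\section{Conclusions}

Under a $C^\alpha$ bound on the regressor, each partial PE condition gives an exact integrability exponent for the excited error, and an exact polynomial rate on periodic orbits. The exponents for PE.2, which require $\alpha>0$, are strictly worse than those for PE.1. The rate on a periodic orbit is limited by delayed bursts, which no choice of constant gains removes.

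The lower bounds concern the worst kernel in a smoothness class. The kernels are constructed for the given orbit and are not strictly positive definite. The upper bounds of Case~3 apply to Gaussian and Mat\'ern kernels on smooth periodic orbits, but we do not claim that they are sharp for those particular kernels. A better general guarantee for this estimator must use more information about the kernel than its smoothness and the partial PE conditions.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:singular}}

\begin{proof}
Let $\mathbb U:\Hx\to L^2(0,T)$ be the composition operator $\mathbb Ug=g\circ x$. Divide $[0,T]$ into $j$ equal intervals, and replace $k$ on each of them by the polynomial in \eqref{eq:taylor}. This gives an operator of rank at most $(\alpha+1)j$ whose distance from $\mathbb U$ in Hilbert--Schmidt norm is at most $Cj^{-\alpha}$. The $j$th singular value of the difference is therefore at most $Cj^{-\alpha-1/2}$. After adjusting the constant,
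\[
s_j(\mathbb U)\le Cj^{-\alpha-1/2}.
\]

Define $\mathbb W:L^2(0,T)\to L^2(0,T;\RR^d)$ by
\[
(\mathbb W\psi)(t)=\int_0^t\exp((t-s)A)B\psi(s)\,ds .
\]
We have $\|(\mathbb W\psi)'\|_{L^2}\le C\|\psi\|_{L^2}$. Approximation by piecewise constant functions gives $s_j(\mathbb W)\le C/j$.

For the solution of \eqref{eq:err} with initial value $(0,g)$, put $(\mathbb Gg)(t)=\ip{\tilde f(t),k(t)}$. Then $\tilde x=\mathbb W\mathbb Gg$, and integration of the second equation in \eqref{eq:err} gives
\[
|(\mathbb Gg)(t)|\le|g(x(t))|+C\int_0^t|(\mathbb Gg)(s)|\,ds\qquad(0\le t\le T).
\]
By Gronwall's inequality, $\|\mathbb Gg\|_{L^2}\le C\|\mathbb Ug\|_{L^2}$. Hence $s_j(\mathbb G)\le Cs_j(\mathbb U)$.

The block of $I-M$ that maps $\Hx$ into $\Hx$ is
\[
g\mapsto g-\tilde f(T)=\mu\,\mathbb U^*B^\top P\,\mathbb W\mathbb Gg .
\]
By the product inequality for singular values, its $j$th singular value is at most
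\[
Cj^{-\alpha-1/2}\cdot j^{-1}\cdot j^{-\alpha-1/2}=Cj^{-2\alpha-2}.
\]
The other three blocks of $I-M$ have rank at most $d$, so they change only the constant.
\end{proof}

\end{document}
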